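# Unavoidable Special Functions: The Exact Cost of Computing with ELU and GELU Infinite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel of an infinitely wide GELU network is elementary, while the known expression for the ELU kernel involves the bivariate normal distribution function. We determine how far such expressions can be simplified. We allow formulas of any size built from algebraic operations, implicit equations and arbitrary smooth functions, with functions of one variable free of charge. Firstly, we show that the depth-$L$ ELU kernel requires exactly $4L$ evaluations of functions of two variables, and so does its neural tangent kernel. The one-layer GELU kernel with non-zero means requires exactly two. Secondly, we treat the $n$-point ELU moments, which govern finite-width corrections, and the $n$-variate normal distribution function. Neither can be built from functions of fewer than $n$ variables. They require exactly $2^{n-1}n!$ and $n!$ evaluations of functions of $n$ variables respectively, and $(\Theta(n^2/r))^n$ evaluations when functions of $r$ variables are allowed, for $n\le r\le n(n+1)/2$.

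## 1 Background — Closed forms for infinitely wide networks

In an infinitely wide multi-layer perceptron, the pre-activations of two inputs form a Gaussian vector $\mathbf X\sim\mathcal N(\mathbf 0,K)$, where

$$K=\begin{pmatrix}s_1^2&c\\c&s_2^2\end{pmatrix}\succ0,\qquad c=s_1s_2\cos\theta .$$

Fix an activation $\psi$ and hyperparameters $\sigma_w>0$, $\sigma_b\ge0$. One layer acts on $K$ through

$$\mathbf g(K)_{ij}=\sigma_w^2\,\mathbb E[\psi(X_i)\psi(X_j)]+\sigma_b^2 .\tag{1}$$

Write $K^{(l)}=\mathbf g^l(K)$. The kernel at depth $l$ is $k^{(l)}=K^{(l)}_{12}$. The neural tangent kernel (NTK) of Jacot et al. (2018) is given by $T^{(0)}=0$ and

$$T^{(l+1)}=T^{(l)}\dot k^{(l+1)}+k^{(l+1)},\qquad \dot k^{(l+1)}=\sigma_w^2\,\mathbb E_{\mathcal N(\mathbf 0,K^{(l)})}[\psi'(X_1)\psi'(X_2)].\tag{2}$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\Theta$ be the Heaviside function. Tsuchida et al. (2021) evaluated (1) for the GELU, $\psi(x)=x\Phi(x)$, and for the ELU,

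$$\psi(x)=x+\Theta(-x)(e^x-1-x).$$

Their GELU kernel needs only square roots and trigonometric functions. Their ELU kernel needs the bivariate normal distribution function. To ask whether a better derivation could remove this difference, we use a generous notion of closed form.

**Definition 1.** Let $f$ be a smooth function of $\mathbf z$ near $\mathbf p\in\mathbb R^d$. A *formula* for $f$ consists of smooth complex-valued functions $v_1,\dots,v_N=f$ near $\mathbf p$ and $N$ equations that they satisfy. The Jacobian of the equations with respect to $v_1,\dots,v_N$ must be invertible at $\mathbf p$. Each equation is one of the following:

- a polynomial equation in $\mathbf z,v_1,\dots,v_N$;
- a *call* $v_i=h(u_1,\dots,u_r)$, whose arguments are among the $z_j$ and $v_j$. Here $h$ is any smooth function of real arguments or any holomorphic function of complex arguments.

The formula is *explicit* if its $i$th equation gives $v_i$ as a polynomial in, or a call on, $\mathbf z,v_1,\dots,v_{i-1}$.

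Reciprocals, roots and all special functions of one variable are calls with one argument. Inverse functions and non-singular solutions of nonlinear systems are also covered. Every call may use its own $h$, designed with full knowledge of $f$.

**Definition 2.** For $2\le n\le r$, consider the formulas for $f$ whose calls have at most $r$ arguments. We write $\operatorname{cost}_{n,r}(f)$ for the least number of calls with $n$ or more arguments in such a formula.

All our results hold at every base point $\mathbf p$, so splitting the domain into regions does not help.

## 2 Contributions and motivation

Our results are of two kinds.

1. **Kernels.** For the ELU, $\operatorname{cost}_{2,2}(k^{(L)})=\operatorname{cost}_{2,2}(T^{(L)})=4L$ at every depth. For the GELU with non-zero means, the cost of one layer is $2$.
2. **Higher moments.** For $n$-point ELU moments and the $n$-variate normal distribution function, we find $\operatorname{cost}_{n,n}$ exactly. We also find $\operatorname{cost}_{n,r}$ up to a factor $30^n$.

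### 2.1 Motivation for a lower bound

Exact kernel regression evaluates (1) once per layer for every pair of data points, so closed forms have been sought one activation at a time. Han et al. (2022) collect and extend the known ones. Sakoda and Takayama (2024) express the kernels of rectified polynomials through a hypergeometric function of one variable.

These results are upper bounds. They leave open whether some unfamiliar function of one variable would dispose of the ELU, or whether several layers could share their expensive evaluations. We exclude both possibilities.

### 2.2 Motivation for higher moments

For $\mathbf X\sim\mathcal N(\mathbf 0,K)$ with $K$ a positive definite $n\times n$ matrix and $\psi$ the ELU, put

$$M_n(K)=\mathbb E\prod_{i=1}^n\psi(X_i),\qquad \Phi_n(\mathbf h;K)=\mathbb P(\mathbf X\le\mathbf h).$$

In a network with one hidden layer of width $w$, the fourth cumulant of the outputs at four inputs is $\sigma_w^4/w$ times $3M_4$ minus three products of two-point moments. Thus $M_4$ carries the first correction to the Gaussian process limit (see Yaida 2020).

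## 3 New formulas

Our upper bounds use one special function in each dimension:

$$V_n(a_1,\dots,a_n)=\int_{1>t_1>\dots>t_n>0}\ \prod_{j=1}^n a_j\phi(t_ja_j)\,d\mathbf t,\qquad V_0=1 .$$

It is odd in each argument. We have $V_1=\Phi-\frac12$, and $V_2$ is the function of Nicholson (1943), equivalent to Owen's (1956) $T$ function. Up to sign, $V_n$ is the Gaussian measure of an orthoscheme with a vertex at the origin. Dissection into orthoschemes is a classical idea of Schläfli.

For an ordering $\omega$ of $[n]=\{1,\dots,n\}$, let $\mathbf h_\omega$ be the reordered vector. Let $C_\omega$ be the lower triangular Cholesky factor of the reordered $K$. We write $f\equiv_n f'$ if $f-f'$ has an explicit formula whose calls all have fewer than $n$ arguments.

**Proposition 3.** For $n\ge2$,

$$\Phi_n(\mathbf h;K)\equiv_n\sum_\omega V_n\big(C_\omega^{-1}\mathbf h_\omega\big),\tag{3}$$

$$M_n(K)\equiv_n\sum_\omega\ \sum_{\substack{J\subseteq[n]\\ \omega(n)\in J}}w_J\,V_n\big(C_\omega^\top(\mathbf 1_J)_\omega\big).\tag{4}$$

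Here $\mathbf 1_J$ is the indicator vector of $J$, and

$$w_J=(-1)^{|J|}\,\mathbb E\Big[\prod_{j\in J}e^{X_j}\prod_{i\notin J}(1+X_i)\Big]$$

is a polynomial in $K$ times an exponential.

The derivation is in Appendix A. When $n=2$, the four argument pairs in (4) are

$$\begin{aligned}A_1&=(s_1+s_2\cos\theta,\ s_2\sin\theta),&\qquad B_1&=(s_1\cos\theta,\ s_1\sin\theta),\\ A_2&=(s_2+s_1\cos\theta,\ s_1\sin\theta),& B_2&=(s_2\cos\theta,\ s_2\sin\theta).\end{aligned}$$

The same four values of $V_2$ give both ELU expectations:

$$\begin{aligned}k^{(1)}&\equiv_2\sigma_w^2\sum_{i=1}^2\Big[e^{(s_1^2+2c+s_2^2)/2}V_2(A_i)-(1+c)\,e^{s_i^2/2}V_2(B_i)\Big],\\ \dot k^{(1)}&\equiv_2\sigma_w^2\sum_{i=1}^2\Big[e^{(s_1^2+2c+s_2^2)/2}V_2(A_i)-e^{s_i^2/2}V_2(B_i)\Big].\end{aligned}\tag{5}$$

Each diagonal entry of $\mathbf g$ is a function of one variable. Iterating (5) therefore gives explicit formulas for $k^{(L)}$ and $T^{(L)}$ with $4L$ calls to $V_2$.

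Tsuchida et al. (2021) suggested that their GELU calculation should extend to non-zero means. The extension is a routine use of Stein's lemma. We record it in order to determine its cost.

**Proposition 4.** Let $\psi$ be the GELU and $G=\Phi_2(\boldsymbol\mu;K+I)$. With subscripts denoting derivatives in $\boldsymbol\mu$,

$$\begin{aligned}\mathbb E[\psi(X_1+\mu_1)\psi(X_2+\mu_2)]={}&(\mu_1\mu_2+c)\,G+\Big(\mu_2s_1^2+\frac{\mu_1c}{1+s_1^2}\Big)G_1+\Big(\mu_1s_2^2+\frac{\mu_2c}{1+s_2^2}\Big)G_2\\&+\Big(s_1^2s_2^2+\frac{c^2(1-s_1^2s_2^2)}{(1+s_1^2)(1+s_2^2)}\Big)G_{12}.\end{aligned}\tag{6}$$

The functions $G_1,G_2,G_{12}$ involve only $\phi$, $\Phi$ and algebraic operations.

## 4 Lower bound analysis

We first describe the mechanism (§4.1). We then state a general criterion (§4.2) and apply it to the kernels (§4.3).

### 4.1 Warm-up — two shifts that do not commute

This subsection is informal. The function $V_2$ satisfies

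$$(a\partial_a+b\partial_b)V_2(a,b)=a\phi(a)\big(\Phi(b)-\tfrac12\big).$$

Differential equations determine $\Phi$ only up to an additive constant. Shifting $\Phi(b)$ by a constant forces $V_2$ to shift by a multiple of $\Phi(a)$. Shifting $\Phi(a)$ forces no change in $V_2$. The two shifts therefore fail to commute on $V_2$.

We will arrange the first shift so that only calls whose arguments determine $b$ can detect it, and likewise for the second shift and $a$. Their commutator can then be detected only by a call whose arguments determine both.

### 4.2 General lower bound

We identify smooth functions with their Taylor series at $\mathbf p$. These lie in the fraction field $\mathbb K$ of $\mathbb C[[\mathbf z-\mathbf p]]$.

**Definition 5.** The *span* of a call is the subspace of $\mathbb K^d$ spanned by the gradients of its arguments. In an explicit formula, add $\epsilon$ to the output of one call and recompute all later steps. The derivative of the final output at $\epsilon=0$ is the *sensitivity* to that call.

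For analytic functions on a connected domain, gradients are dependent over $\mathbb K$ exactly when they are dependent at every point, because minors are analytic.

**Theorem 6.** Let $n\ge2$. Suppose an explicit formula for $f$ contains a call $V_n(a_1,\dots,a_n)$ with real arguments and span $W$, such that

1. $\dim W=n$;
2. no other call in this formula has a span containing $W$;
3. the sensitivity to this call is non-zero in $\mathbb K$.

Then every formula for $f$ has a call whose span contains $W$.

We prove this in Appendix B. To use it we need to compare spans, which is done in Appendix C.

**Lemma 7.**

(a) The calls to $V_n$ in (3) have pairwise distinct spans of dimension $n$. So do those in (4).

(b) The $4L$ calls to $V_2$ obtained by iterating (5) have pairwise distinct spans of dimension $2$.

(c) Let $r\ge n$. A subspace of dimension at most $r$ contains the spans of at most $(2r/n-1)^n$ of the calls in (3). The same holds for the calls in (4) with $J=[n]$.

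### 4.3 Exact costs of kernels

#### Example, ELU

**Corollary 8.** For the ELU and every $L\ge1$, $\operatorname{cost}_{2,2}(k^{(L)})=4L$.

*Proof.* The upper bound is in §3. Price's theorem gives $\partial k^{(i+1)}/\partial k^{(i)}=\dot k^{(i+1)}>0$. Hence the sensitivity to a call in layer $l$ is its coefficient in (5), evaluated at $K^{(l-1)}$, times $\prod_{i=l+1}^L\dot k^{(i)}$.

Suppose $c>0$. Since $k^{(1)}$ increases with $c$ and $\mathbb E\psi(X_i)>0$, every $k^{(i)}$ is positive. The coefficients are then non-zero. The sensitivities are analytic on the connected set of positive definite matrices, so their Taylor series are non-zero at every point.

By Theorem 6 and Lemma 7(b), each of $4L$ distinct planes lies in the span of some call of any formula for $k^{(L)}$. The span of a two-argument call contains at most one plane, and that of a one-argument call contains none. ∎

In particular, no Kolmogorov–Arnold network with smooth edge functions represents the ELU kernel on an open set, whatever its width and depth. By (3), a formula that uses $\Phi_2$ together with functions of one variable must evaluate $\Phi_2$ at least $2L$ times.

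#### Example, GELU

**Corollary 9.** As a function of $(\boldsymbol\mu,K)$, the expectation (6) has $\operatorname{cost}_{2,2}=2$.

*Proof.* Substituting (3) for $G$ gives an explicit formula with two calls to $V_2$. The pair $(\boldsymbol\mu,K+I)$ ranges over an open set, so their spans are distinct planes by Lemma 7(a). Both sensitivities equal $\mu_1\mu_2+c$. Apply Theorem 6. ∎

So the reduction of the GELU kernel to functions of one variable does not extend to general means.

## 5 Extension to the NTK and to higher moments

**Corollary 10.** For the ELU and every $L\ge1$, $\operatorname{cost}_{2,2}(T^{(L)})=4L$.

*Proof.* Only the sensitivities need checking. Take $c>0$, so that every $T^{(i)}\ge0$. By (5), a call in layer $l$ enters $k^{(l)}$ and $\dot k^{(l)}$ with non-zero coefficients of the same sign. Since $\psi'$ is increasing, Price's theorem gives $\partial\dot k^{(i+1)}/\partial k^{(i)}\ge0$.

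By induction, every term obtained by differentiating (2) in $\epsilon$ has that sign or vanishes. The term $\partial_\epsilon k^{(L)}$ does not vanish. The rest of the proof of Corollary 8 applies. ∎

The proof also covers the convention $T^{(0)}=k^{(0)}$.

**Theorem 11.** Let $n\ge2$. Neither $\Phi_n$, as a function of $(\mathbf h,K)$, nor $M_n$ has a formula whose calls all have fewer than $n$ arguments. Moreover,

$$\operatorname{cost}_{n,n}(\Phi_n)=n!,\qquad \operatorname{cost}_{n,n}(M_n)=2^{n-1}n!.$$

For $n\le r\le n(n+1)/2$, $m=2r/n-1$ and $f\in\{\Phi_n,M_n\}$,

$$\frac{n!}{m^n}\ \le\ \operatorname{cost}_{n,r}(f)\ \le\ 30^n\,\frac{n!}{m^n}.\tag{7}$$

*Proof.* The sensitivities in (3) equal $1$. Those in (4) equal $w_J$, which is $\pm e^{|J|/2}$ at $K=I$. By Theorem 6 and Lemma 7(a), the span of every call to $V_n$ in (3) or (4) lies in the span of some call of any other formula for the same function. There are $n!$ and $2^{n-1}n!$ such spans, all distinct and of dimension $n$. This proves the first two assertions. Lemma 7(c) gives the lower bound in (7).

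For the upper bound, let $b=\lfloor m\rfloor$. Cut each ordering into consecutive blocks of size $b$, the last possibly shorter. Group together the orderings with the same sequence of block sets $B$.

Within a group, the vectors $C_\omega^{-1}\mathbf h_\omega$ are smooth functions of the standardised thresholds and the correlations of each block, conditional on the earlier blocks. These quantities are computed by arithmetic and square roots. Their number is

$$\sum_B |B|(|B|+1)/2\le n(b+1)/2\le r.$$

So one call evaluates the sum in (3) over a whole group.

There are $n!/\prod_B|B|!$ groups. Since $|B|!\ge b^{|B|}e^{-b}$ and $b\lceil n/b\rceil\le2n$, this is at most $e^{2n}n!/b^n$. Formula (4) is a combination of at most $2^n$ instances of (3), with $\mathbf h=-K\mathbf 1_J$. Finally, $b\ge m/2$ and $4e^2<30$. ∎

For example, the fourth cumulant in §2.2 takes exactly $192$ evaluations of functions of four variables.

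## 6 Discussion and conclusion

The special functions in the ELU kernel cannot be removed, and their number cannot be reduced by merging layers. For higher moments, no library of functions with a bounded number of arguments suffices.

Representation by functions of fewer variables is the subject of Hilbert's thirteenth problem. Some regularity is essential, since continuous functions of one variable and addition represent every continuous function on a cube (Kolmogorov 1957). Ostrowski (1920) found an explicit non-representable function by showing that it satisfies no algebraic differential equation. That route is closed here, because the ELU kernel is holonomic (Sakoda and Takayama 2024). Stepanova (2019) constructed differentially algebraic functions that are not superpositions of addition and analytic functions of one variable. Filom et al. (2020) derive differential constraints for a fixed architecture. These works concern whether a representation exists. Theorem 6 identifies calls that every representation must make, which allows us to count them.

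Miwa et al. (2003) evaluate $\Phi_n$ through at most $(n-1)!$ Gaussian probabilities with tridiagonal correlation matrices, each a function of $2n-1$ variables. By (7), any exact reduction to smooth functions of $2n$ variables needs at least $n!/3^n$ of them. We know of no earlier proof that this factorial growth is necessary.

Our bounds concern exact evaluation with all arguments varying. They do not limit quadrature, truncated series or Monte Carlo methods at a given tolerance. They also do not apply to inputs of one fixed norm, where the kernel is a function of $\theta$ alone. A lower bound in terms of the tolerance remains open.

## A Derivation of the formulas

### A.1 The normal distribution function

For $i\notin J\subseteq[n]$, define

$$a_{i|J}=\frac{h_i-\mathbb E[X_i\mid\mathbf X_J=\mathbf h_J]}{\sqrt{\operatorname{Var}(X_i\mid\mathbf X_J)}},\qquad Q_J(\mathbf h)=\mathbb P(\mathbf X_{J^c}\le\mathbf h_{J^c}\mid\mathbf X_J=\mathbf h_J).$$

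The $a_{i|J}$ are linear in $\mathbf h$ and are the standardised thresholds of $Q_J$. Hence

$$\frac{d}{dt}Q_J(t\mathbf h)=\sum_{i\notin J}a_{i|J}\,\phi(ta_{i|J})\,Q_{J\cup\{i\}}(t\mathbf h).$$

Starting from $Q_\emptyset=\Phi_n$ and integrating repeatedly from $t=0$ gives

$$\Phi_n(\mathbf h;K)=\sum_{k=0}^n\ \sum_{i_1,\dots,i_k\text{ distinct}}V_k\big(a_{i_1|\emptyset},a_{i_2|i_1},\dots,a_{i_k|i_1\dots i_{k-1}}\big)\,Q_{\{i_1,\dots,i_k\}}(\mathbf 0).\tag{8}$$

The terms with $k=n$ are those in (3). It remains to show that a centred orthant probability in dimension $n$ has an explicit formula with at most $\max(1,n-1)$ arguments per call.

Put $\mathbf h=t\mathbf 1$ in (8) and let $t\to\infty$. The left side tends to $1$. For $a_1>0$,

$$V_k(t\mathbf a)\to\int_0^\infty\phi(u)\,V_{k-1}\Big(u\frac{a_2}{a_1},\dots,u\frac{a_k}{a_1}\Big)\,du .$$

This is a smooth function of $k-1$ ratios, since all derivatives of $V_{k-1}$ grow at most polynomially. Solve for $Q_\emptyset(\mathbf 0)$ and use induction on the dimension. This proves (3), and shows that $\Phi_k$ needs at most $k$ arguments per call.

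### A.2 ELU moments

For $A\subseteq[n]$, completing the square gives

$$O_A(\mathbf t):=\mathbb E\big[\mathbb 1\{\mathbf X_A\le\mathbf 0\}e^{\mathbf t^\top\mathbf X}\big]=e^{\mathbf t^\top K\mathbf t/2}\,\Phi_{|A|}\big(-(K\mathbf t)_A;K_{AA}\big).$$

Expand $\prod_i\big(X_i+\Theta(-X_i)(e^{X_i}-1-X_i)\big)$. Each expectation is a combination of derivatives of some $O_A$ at points $\mathbf t=\mathbf 1_J$. The terms with $A=[n]$ sum to

$$\sum_J(-1)^{n-|J|}\Big[\prod_{i\notin J}(1+\partial_{t_i})\,O_{[n]}\Big](\mathbf 1_J).$$

A derivative of $\Phi_k$ in a threshold is a normal density times $\Phi_{k-1}$. So the terms with $A\ne[n]$, and the terms in which a derivative falls on $\Phi_n$, are $\equiv_n0$. What remains is

$$M_n\equiv_n(-1)^n\sum_Jw_J\,\Phi_n(-K\mathbf 1_J;K).$$

Now apply (3), using $C_\omega^{-1}(-K\mathbf 1_J)_\omega=-C_\omega^\top(\mathbf 1_J)_\omega$ and the oddness of $V_n$. If $\omega(n)\notin J$, the last argument is zero and the term vanishes. This proves (4).

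The same calculation for $\psi'(x)=1+\Theta(-x)(e^x-1)$ omits the factors $1+X_i$. This gives the second line of (5).

### A.3 GELU with non-zero means

We have $G=\mathbb E[\Phi(X_1+\mu_1)\Phi(X_2+\mu_2)]$. By Stein's lemma, the left side of (6) is

$$(\mu_1+s_1^2\partial_1+c\,\partial_2)(\mu_2+c\,\partial_1+s_2^2\partial_2)\,G .$$

Expanding and substituting $G_{ii}=-(\mu_iG_i+cG_{12})/(1+s_i^2)$ gives (6).

## B Proof of Theorem 6

We construct a derivation that obeys the chain rule at every call but one. Testing definability by such derivations is an idea of Ax (1971) and Wilkie (2008).

Embed $\mathbb K$, with its commuting derivations $\partial_1,\dots,\partial_d$, in a *differentially closed* field $\mathbb U$ (McGrail 2000). The property we use is the following. If a finite system of polynomial differential equations over $\mathbb U$ has a solution in a differential field extension, then it has one in $\mathbb U$.

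### B.1 Symmetries

Let $\mathcal X=\sum_i\mathbb U\,\partial_i$ be the space of *vector fields*. A *symmetry* is a $\mathbb C$-linear derivation $\xi$ of $\mathbb U$ with $[\xi,\mathcal X]\subseteq\mathcal X$. Symmetries form a Lie algebra in which $\mathcal X$ is an ideal.

From now on a *span* is a subspace $W\subseteq\mathbb U^d$ generated by gradients. Extending scalars from $\mathbb K$ to $\mathbb U$ does not affect containment. Put

$$F_W=\{v\in\mathbb U:\nabla v\in W\}.$$

A symmetry *respects* $W$ if it agrees on $F_W$ with a vector field. Adding a vector field does not change which spans are respected.

A *chart* is a tuple $u_1,\dots,u_d\in\mathbb U$ with independent gradients. Any shorter such tuple can be completed to a chart using coordinates. The dual vector fields $D_i$ are defined by $\nabla v=\sum_i(D_iv)\nabla u_i$. A vector field that kills a chart is zero, so the $D_i$ commute.

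**Lemma 12.**

(a) For a symmetry $\xi$ and a chart $\mathbf u$, the symmetry $\xi^{\mathbf u}=\xi-\sum_i(\xi u_i)D_i$ kills each $u_i$ and commutes with each $D_i$.

(b) If $\xi$ respects $W$ and kills elements whose gradients generate $W$, then $\xi$ vanishes on $F_W$.

(c) The symmetries that respect $W$ form a Lie ideal.

*Proof.* (a) Clearly $\xi^{\mathbf u}u_j=0$. So $[\xi^{\mathbf u},D_i]$ is a vector field that kills the chart.

(b) A vector field that kills those elements annihilates $W$, and hence kills $F_W$.

(c) Choose a chart whose first $r$ gradients are a basis of $W$. Then $F_W=\bigcap_{i>r}\ker D_i$, so every $\eta^{\mathbf u}$ maps $F_W$ to itself. By (b), $\xi$ respects $W$ exactly when $\xi^{\mathbf u}$ vanishes on $F_W$. Finally, $[\xi,\eta]^{\mathbf u}=[\xi^{\mathbf u},\eta^{\mathbf u}]$, because the difference is a vector field that kills the chart. ∎

### B.2 Extending derivations

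The next lemma is standard differential algebra (compare Johnson 1969; Kolchin 1985). We include a proof.

**Lemma 13.** Let $D_1,\dots,D_d$ be dual to a chart. Let $F'\subseteq\mathbb U$ be a subfield that contains $\mathbb C$ and is closed under the $D_i$. Every $\mathbb C$-linear derivation $\eta:F'\to\mathbb U$ that commutes with the $D_i$ extends to a symmetry.

*Proof.* Let $\mathcal D=\mathbb U[\partial_1,\dots,\partial_d]=\mathbb U[D_1,\dots,D_d]$ be the ring of linear differential operators, which is left Noetherian. We first show that $\mathbb U$ is an injective $\mathcal D$-module.

Take a left ideal $\mathcal I$ with generators $P_1,\dots,P_k$ and a $\mathcal D$-linear map $\lambda:\mathcal I\to\mathbb U$. By Baer's criterion, it suffices to solve $P_jy=\lambda(P_j)$ in $\mathbb U$. The module

$$\mathcal M=(\mathbb U\oplus\mathcal D)\big/\{(\lambda(P),-P):P\in\mathcal I\}$$

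contains $\mathbb U$ and the solution $y=(0,1)$. The symmetric algebra of $\mathcal M$ over $\mathbb U$, modulo the relation $(1,0)=1$, is a polynomial ring over $\mathbb U$. The $\partial_i$ act on it as commuting derivations. Its fraction field is thus a differential extension containing a solution, so $\mathbb U$ contains one.

The Kähler differentials $\Omega_{\mathbb U/\mathbb C}$ form a $\mathcal D$-module under

$$D_i(a\,db)=(D_ia)\,db+a\,d(D_ib).$$

In characteristic zero, $\mathbb U\otimes_{F'}\Omega_{F'/\mathbb C}$ embeds as a submodule. On it, the map $a\,db\mapsto a\,\eta b$ is $\mathcal D$-linear. By injectivity this map extends to $\Omega_{\mathbb U/\mathbb C}$. The extension is a derivation of $\mathbb U$ that commutes with all $D_i$, and is therefore a symmetry. ∎

### B.3 Shifting one Gaussian integral

**Lemma 14.** Let $a$ be a smooth real function, and let $W_1,\dots,W_k$, $k\ge1$, be spans that do not contain $\nabla a$. There is a symmetry $\delta$ that respects every $W_j$ and satisfies

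$$\delta a=0,\qquad\delta\phi(a)=0,\qquad\delta\Phi(a)=1 .$$

*Proof.* Write $e=\phi(a)$ and $E=\Phi(a)$. Fix $j$. Choose a chart with $u_1=a$ whose next gradients form a basis of $W_j$. The field $F=\ker D_1$ contains $F_{W_j}$ and is closed under all $D_i$. We have

$$D_1a=1,\qquad D_1e=-ae,\qquad D_1E=e,$$

and the other $D_i$ kill $a,e,E$.

These three elements are algebraically independent over $F$, by Liouville's classical argument:

- $a$ is transcendental over $F$, because $D_1a\neq0$.
- If $e$ had degree $q$ over $F(a)$, its norm would be a non-zero rational solution of $y'=-qay$. There is none.
- If $E$ were algebraic over $F(a,e)$, taking the trace would give an antiderivative of $e$ in $F(a,e)$. Expand it as a Laurent series in $e$. The coefficient $y\in F(a)$ of $e$ satisfies $y'-ay=1$. Such a $y$ can have no finite pole, and it cannot be a polynomial.

We may therefore define $F(a)$-linear derivations of $F(a,e,E)$ by

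$$\nu e=0,\quad\nu E=1,\qquad\qquad\tau e=e,\quad\tau E=E .$$

Checking on generators shows that both commute with every $D_i$. By Lemma 13 they extend to symmetries $\nu_j$ and $\tau_j$. These vanish on $F$, so they respect $W_j$.

Now let

$$\delta=[\cdots[[\nu_1,\tau_2],\tau_3],\cdots,\tau_k].$$

By Lemma 12(c), $\delta$ respects every $W_j$. All the factors preserve $\mathbb C(a,e,E)$, where they act as $\nu$ or $\tau$ regardless of $j$. There $[\nu,\tau]=\nu$, so $\delta$ acts as $\nu$. ∎

The last step adapts the commutator argument for subdirect products that surject onto pairs of factors (see Bridson and Miller 2009).

### B.4 Isolating one call

**Lemma 15.** Let $n\ge2$, and let $a_1,\dots,a_n$ be smooth real functions whose gradients form a basis of $W$. Let $\mathcal L$ be a finite set of spans, none containing $W$. There is a symmetry $\xi$ that respects every member of $\mathcal L$, kills $z_1,\dots,z_d$, and satisfies

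$$\xi V_n(\mathbf a)=1+\sum_j(\partial_jV_n)(\mathbf a)\,\xi a_j .\tag{9}$$

*Proof.* Complete $\mathbf a$ to a chart $\mathbf u$, and put $\mathcal E=\sum_{j\le n}a_jD_j$. Let $W_0$ be generated by the gradients of the ratios $a_j/a_1$. It has dimension $n-1$ and is the annihilator of $\mathcal E$ in $W$. Hence

$$F_{W_0}=F_W\cap\ker\mathcal E,$$

and $W_0$ contains no $\nabla a_j$. Add $W_0$ and the lines $\mathbb U\nabla a_j$ to $\mathcal L$.

For each $i$, apply Lemma 14 to $a_i$ and the members of $\mathcal L$ that do not contain $\nabla a_i$. Denote the normalisation $\delta^{\mathbf u}$ of the result by $\delta_i$. The vector field subtracted has no $D_i$ component, so it kills $\phi(a_i)$ and $\Phi(a_i)$. By Lemma 12, $\delta_i$ preserves $F_W$, commutes with $\mathcal E$, vanishes on $F_{W_0}$, and satisfies

$$\delta_ia_j=\delta_i\phi(a_j)=0,\qquad\delta_i\Phi(a_j)=\mathbb 1\{i=j\}.$$

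Put $Y_k=V_{n-k+1}(a_k,\dots,a_n)$, with $Y_{n+1}=1$. Differentiating the defining integral along a ray gives

$$\mathcal EY_k=a_k\phi(a_k)\,Y_{k+1},\qquad \mathcal E\Phi(a_k)=a_k\phi(a_k).$$

We claim that for all indices $i_k,\dots,i_n$,

$$\delta_{i_k}\cdots\delta_{i_n}Y_k=\mathbb 1\{(i_k,\dots,i_n)=(k,\dots,n)\}.\tag{10}$$

This is trivial for $k=n+1$. Assume it for $k+1$, and let $\beta=\delta_{i_{k+1}}\cdots\delta_{i_n}Y_{k+1}\in\{0,1\}$. The element

$$\delta_{i_{k+1}}\cdots\delta_{i_n}Y_k-\beta\,\Phi(a_k)$$

lies in $F_W$ and is killed by $\mathcal E$. It therefore lies in $F_{W_0}$ and is killed by $\delta_{i_k}$. This proves (10).

Let $\xi=[\delta_1,[\delta_2,\dots,[\delta_{n-1},\delta_n]\dots]]$. The word $\delta_1\cdots\delta_n$ has coefficient $1$ in its expansion. So $\xi V_n(\mathbf a)=1$ and $\xi a_j=0$, which gives (9).

Every member of $\mathcal L$ omits some $\nabla a_i$. It is respected by that $\delta_i$, and hence by $\xi$, by Lemma 12(c).

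Finally, subtract $\sum_i(\xi z_i)\partial_i$ from $\xi$. This preserves (9), because vector fields obey the chain rule. ∎

### B.5 Conclusion of the proof

Suppose a second formula for $f$ has no call whose span contains $W$. Let $\mathcal L$ consist of the spans of its calls and of the other calls in the explicit formula. Take $\xi$ from Lemma 15.

Consider a call $v=h(u_1,\dots,u_r)$ with span $W'\in\mathcal L$. The elements $v,u_1,\dots,u_r$ lie in $F_{W'}$, where $\xi$ agrees with a vector field. Hence

$$\xi v=\sum_j(\partial_jh)(\mathbf u)\,\xi u_j .$$

The corresponding rule for polynomial equations holds because $\xi$ is a derivation.

Apply $\xi$ to the equations of the second formula. Since $\xi\mathbf z=\mathbf 0$, their Jacobian annihilates $(\xi v_1,\dots,\xi v_N)$. The Jacobian is invertible, so $\xi f=0$.

Now apply $\xi$ to the explicit formula. By (9), the values of $\xi$ on its successive steps obey the same recursion as the $\epsilon$-derivatives in Definition 5. So $\xi f$ equals the sensitivity, which is non-zero. This contradiction proves Theorem 6. ∎

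## C Proof of Lemma 7

### C.1 Part (c)

Let $\mathcal P$ be a non-empty set of orderings whose spans lie in one subspace of dimension at most $r$. By analyticity, the differentials of their arguments have rank at most $r$ at every point, so we may choose the point.

For (4) with $J=[n]$, take $K=I$. There the differential of the Cholesky factor is the lower triangle of $dK$ with its diagonal halved. The argument belonging to index $i$ has differential

$$e_{\omega,i}=e_{ii}+\sum_{j\text{ after }i\text{ in }\omega}e_{ij},$$

where $e_{ii}=\frac12dK_{ii}$ and $e_{ij}=e_{ji}=dK_{ij}$.

For (3), take $(\mathbf h,K)=(\mathbf 1,I)$. We obtain the same expression for the reversed ordering, with $e_{ii}=dh_i-\frac12dK_{ii}$ and $e_{ij}=-dK_{ij}$. In both cases the $e_{ij}$, $i\le j$, are linearly independent, and we use them as a basis.

Let $S$ be the real span of all $e_{\omega,i}$ with $\omega\in\mathcal P$. The $n$ diagonal coordinates are independent linear functionals on $S$. Extend them to a basis of the dual of $S$ using at most $r-n$ off-diagonal coordinates. Regard these as the edges of a graph $\Gamma$ on $[n]$.

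Each ordering orients $\Gamma$ acyclically. Suppose $\omega,\omega'\in\mathcal P$ give the same orientation. Then the chosen coordinates all vanish on $e_{\omega,i}-e_{\omega',i}\in S$, so this vector is zero for every $i$. Hence $\omega=\omega'$.

An acyclic orientation is determined by its out-degrees, as one sees by repeatedly deleting a vertex of out-degree zero. This is a known counting argument (see Kahale and Schulman 1996). By the inequality of arithmetic and geometric means,

$$|\mathcal P|\le\prod_i(1+\deg_\Gamma i)\le\Big(1+\frac{2(r-n)}n\Big)^n=\Big(\frac{2r}n-1\Big)^n .$$

### C.2 Part (a)

The spans in (3) have dimension $n$ because $C_\omega$ is invertible. They are distinct by part (c) with $r=n$.

For (4), take vectors $\mathbf v_1,\dots,\mathbf v_n$ with Gram matrix $K$, and write $\mathbf v_J=\sum_{j\in J}\mathbf v_j$. The argument vector $\mathbf a_{\omega,J}$ lists the coordinates of $\mathbf v_J$ in the Gram–Schmidt basis of $\mathbf v_{\omega(1)},\dots,\mathbf v_{\omega(n)}$.

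Relabel so that $\omega$ is the identity and $n\in J$. Take the $\mathbf v_i$ to be the rows of the Cholesky factor. Then $(\mathbf v_1,\dots,\mathbf v_{n-1},\mathbf v_J)$ are global coordinates on the positive definite matrices. Since $\mathbf a_{\omega,J}=\mathbf v_J$, its gradients are independent everywhere.

Suppose $(\omega',J')$ gives the same span. Then $\mathbf a_{\omega',J'}$ is constant on the fibre $\mathbf v_J=\mathbf 1$, which is convex in these coordinates. Its norm is the norm of the affine function

$$\mathbf v_{J'}=\mathbb 1\{n\in J'\}\,\mathbf 1+\sum_{i<n}\big(\mathbb 1\{i\in J'\}-\mathbb 1\{n\in J'\}\,\mathbb 1\{i\in J\}\big)\mathbf v_i .$$

An affine function of constant norm on an open set is constant. So every coefficient in the sum vanishes. As $J'$ is non-empty, this forces $J'=J$.

Suppose $\omega'$ is not the identity. Let $k$ be the first index with $j=\omega'(k)>k$. The $k$th entry of $\mathbf a_{\omega',J}$ is $\mathbf 1^\top\mathbf y/\|\mathbf y\|$, where $\mathbf y$ is $\mathbf v_j$ with its first $k-1$ coordinates set to zero.

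- If $j<n$, the $k$th coordinate of $\mathbf v_j$ is free. Sending it to $\pm\infty$ makes the entry tend to $\pm1$.
- If $j=n$, then $i=\omega'(n)$ lies in $J$ and satisfies $k\le i<n$. Sending the $k$th coordinate of $\mathbf v_i$ to $+\infty$ makes the entry tend to $-1$. Sending $\mathbf v_1,\dots,\mathbf v_{n-1}$ to zero makes it tend to $\sqrt{n-k+1}$.

In either case the entry is not constant on the fibre, a contradiction.

### C.3 Part (b)

The map $\mathbf g$ is analytic and preserves positive definiteness. In the coordinates $(s_1^2,s_2^2,c)$ its Jacobian is triangular. The diagonal entries are $\sigma_w^2\,\mathbb E[X_i\psi(X_i)\psi'(X_i)]/s_i^2$ for $i=1,2$ and $\dot k^{(1)}$, all of which are positive. So $\mathbf g$ is a local diffeomorphism. By part (a), the four spans within any one layer are distinct planes.

Suppose two calls in different layers have the same span. Using the local diffeomorphism and analyticity, we may assume that their argument pairs are $P$ and $P'\circ\mathbf g^l$, with $l\ge1$ and $P,P'\in\{A_1,A_2,B_1,B_2\}$. Then $P'\circ\mathbf g^l$ is constant along every curve on which $P$ is constant. By symmetry between the two inputs, we may take $P=A_1$ or $P=B_2$.

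**Case $P=A_1$.** This pair equals $(0,1)$ along the curve

$$K(t)=\begin{pmatrix}t^2&-t^2\\-t^2&t^2+1\end{pmatrix},\qquad t>0.$$

As $t\to\infty$, $\psi(tx)/t\to\max(x,0)$ uniformly. So $t^{-2}\mathbf g^l(K(t))$ converges to the $l$th iterate of the bias-free ReLU map, started from $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. The first iterate is $(\sigma_w^2/2)I$, and all later iterates are positive definite.

The second entry of every $P'$ has the form $s_i\sin\theta$. Evaluated at $\mathbf g^l(K(t))$, it therefore tends to infinity, a contradiction.

**Case $P=B_2$.** Fix $s_2$ and $\theta$, and let $s_1\to\infty$. Then $s_1^{(l)}\to\infty$ while $s_2^{(l)}$ stays fixed. Since $\|A_i\|\ge|s_1-s_2|$ and $\|B_1\|=s_1$, the only remaining possibility is $P'=B_2$.

In that case the angle $\theta^{(l)}$ does not depend on $s_1$. By continuity this also holds at $\theta=0$. There, $s_1=s_2$ gives $\theta^{(l)}=0$.

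If $s_1\ne s_2$, however, the ratio $\psi(s_1x)/\psi(s_2x)$ equals $s_1/s_2$ for $x>0$ and tends to $1$ as $x\to-\infty$. The two functions are linearly independent, so $K^{(1)}$ is positive definite. Hence $\theta^{(l)}>0$, a contradiction. ∎
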